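# A Sharp Uniform Convergence Bound for Learning Predictive Structures from Dependent Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning $m$ related tasks together is attractive because the cost of finding their common structure is divided among them. The uniform convergence theorem of Ando and Zhang expresses this by dividing the entropy of the structure space by $m$. Its proof requires the samples of different tasks to be mutually independent, although tasks are often generated from one collection of data. This paper removes the requirement. For every joint distribution of the tasks, we bound the uniform deviation by a single-task entropy integral, which is unaffected by dependence, plus a separate structural term. No logarithmic factor is lost, so the original theorem is recovered up to universal constants. For each joint distribution with atomless marginals, we show that the bound in expectation is attained, up to constant factors in the bound and in the entropies. We then evaluate the structural term. In particular, pairwise independence gives the bound for independent tasks, up to an additional term that is linear in the structural entropy and of order $1/n$.

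## 1 Introduction

In structural learning, several prediction problems are used to select one hypothesis space, and each problem then selects its own predictor from that space. Suppose that there are $m$ problems with $n$ examples each, that a single hypothesis space has entropy $d$, and that the family of spaces has entropy $K$. Theorem 4.1 of Ando and Zhang [3], which builds on the model of Baxter [4], bounds the estimation error by the entropy integral corresponding to

$$\sqrt{\frac dn}+\sqrt{\frac K{mn}}.$$

The proof applies symmetrization and concentration to $mn$ independent examples. In the semi-supervised application of [3], however, all problems are created from the same unlabeled documents. It is therefore natural to ask how much of the discount $1/m$ survives when the problems are dependent.

Later work has refined the independent case. Gaussian averages replace covering numbers in [12, 18], and localization gives faster rates in [21, 22]. Maurer and Pontil [11] also treat common inputs, for norm-constrained vector-valued classes. Shao and Wu [17] allow a dependency graph inside each task, and Peng et al. [13] study a particular model of dependent tasks in continual learning.

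The standard general method for dependent data is to cover them by independent groups [8, 14, 19]. It gives little when such groups are small. If every $t$ problems are independent, then applying [3] within groups gives the structural term $\sqrt{K/(tn)}$, however large $m$ is. Another possibility is to apply Bernstein's inequality to every tuple of predictors. This produces a term $(md+K)/n$, which grows with $m$.

We prove a bound that holds under arbitrary dependence among the problems. The main point is that the freedom to choose the individual predictors can be separated completely from the freedom to choose the structure. Dependence affects only the latter. For pairwise independent problems, the result has the form

$$\sqrt{\frac dn}+\sqrt{\frac K{mn}}+\frac Kn.$$

Accuracy $\epsilon$ is then reached with $n$ of order $(d+K/m)/\epsilon^2+K/\epsilon$, where grouping requires $(d+K)/\epsilon^2$. Under $t$-wise independence, the last term is further divided by $t\ln(em/t)$.

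Section 2 describes the sampling model. Section 3 states the general upper bound and the matching lower bound. Section 4 evaluates the structural term, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Structural Learning with Dependent Tasks

### 2.1 The sampling model

Let $\mathcal Z=\mathcal X\times\mathcal Y$. A *record* $\mathbf Z=(Z^1,\ldots,Z^m)$ contains one example for each problem. One may think of it as the list of examples extracted from one document. Its distribution $P$ on $\mathcal Z^m$ is arbitrary, and the marginals are denoted by $D_1,\ldots,D_m$.

We observe independent records $S=(\mathbf Z_1,\ldots,\mathbf Z_n)$ drawn from $P$. Thus problem $\ell$ has $n$ independent examples from $D_\ell$, while the examples within a record may be related in any way. The setting of [3] is $P=D_1\times\cdots\times D_m$. We write $P_n$ and $\hat D_\ell$ for the empirical distributions, and $Df$ for the integral of $f$ under $D$.

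### 2.2 Joint empirical risk minimization

A structural parameter $\theta\in\Gamma$ specifies a hypothesis space $\mathcal H_{\ell,\theta}$ for each problem. We work with the nonempty loss classes

$$\mathcal F_{\ell,\theta}=\{(\mathbf x,y)\mapsto L(h(\mathbf x),y):h\in\mathcal H_{\ell,\theta}\}.$$

As in [3], every loss function $f$ satisfies $|f(z)-f(z')|\le M$ for all $z,z'$. To avoid questions of measurability, we take $\Gamma$ and the classes to be countable.

Joint empirical risk minimization (ERM) minimizes $\frac1m\sum_\ell\hat D_\ell f_\ell$ over $\theta\in\Gamma$ and $f_\ell\in\mathcal F_{\ell,\theta}$. Its average excess risk is at most $2Q$, where

$$Q=\sup_{\theta\in\Gamma}\ \sup_{\{f_\ell\in\mathcal F_{\ell,\theta}\}}\left|\frac1m\sum_{\ell=1}^m(D_\ell-\hat D_\ell)f_\ell\right|.$$

Throughout, $c$ and $C$ are positive universal constants whose values may change. For a random variable $W$, we write $\|W\|_p=(\mathbf E|W|^p)^{1/p}$.

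## 3 Analysis of Joint ERM

The first two definitions are the entropies of [3], applied to the loss classes. The third describes the effect of dependence.

**Definition 3.1** *Let $\mathcal N_2(\epsilon,\mathcal F,n)$ be the supremum, over $(z_1,\ldots,z_n)\in\mathcal Z^n$, of the number of balls of radius $\epsilon$ needed to cover $\mathcal F$ in the distance $(\frac1n\sum_i|f(z_i)-g(z_i)|^2)^{1/2}$. Put*

$$H(\epsilon)=\sup_{\ell,\theta}\ln\mathcal N_2(\epsilon,\mathcal F_{\ell,\theta},n).$$

**Definition 3.2** *We say that $\theta'$ covers $\theta$ at radius $\epsilon$ if*

$$\max_\ell\sup_{f\in\mathcal F_{\ell,\theta}}\inf_{g\in\mathcal F_{\ell,\theta'}}\|f-g\|_\infty\le\epsilon.$$

*Let $\mathcal N_\Gamma(\epsilon)$ be the least number of parameters needed to cover all of $\Gamma$ at this radius.*

**Definition 3.3** *Let $\mathcal B$ consist of the functions $G(\mathbf z)=\frac1m\sum_\ell g_\ell(z^\ell)$ with $\|g_\ell\|_\infty\le1$. The selection cost of $N$ candidates is*

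$$\Delta_p(N)=\sup_{G_1,\ldots,G_N\in\mathcal B}\Big\|\max_{j\le N}|(P-P_n)G_j|\Big\|_p,\qquad\Delta_p(\infty)=2.$$

The selection cost concerns finitely many fixed averages and does not involve the hypothesis spaces. It is nondecreasing in $N$ and at most 2. Our main result is the following theorem, which is proved in Appendix A.

**Theorem 3.1** *For all $m,n\ge1$, every distribution $P$ on $\mathcal Z^m$, and every $p\ge1$,*

$$\|Q\|_p\le C\int_0^M\left[\min\left\{1,\sqrt{\frac{H(\epsilon)}n}\right\}+\Delta_p(\mathcal N_\Gamma(\epsilon))\right]d\epsilon.\tag{1}$$

*In particular, for $\eta\in(0,1)$ and $p=\ln(e/\eta)$, with probability at least $1-\eta$ the deviation $Q$ is at most $e$ times the right side.*

If the problems are independent, Hoeffding's inequality gives $\Delta_p(N)\le C\sqrt{(\ln N+p)/(mn)}$. Since the integrand in (1) is bounded, we obtain with probability at least $1-\eta$ that

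$$Q\le C\inf_{\epsilon_0\ge0}\left[\epsilon_0+\int_{\epsilon_0}^\infty\sqrt{\frac{H(\epsilon)+\frac1m\ln\mathcal N_\Gamma(\epsilon)}n}\,d\epsilon\right]+CM\sqrt{\frac{\ln(e/\eta)}{mn}}.$$

A $\gamma$-Lipschitz loss turns covers of predictors into covers of losses, multiplying the radii by at most $2\gamma$. Hence this is Theorem 4.1 of [3] for $\eta\le1/2$, up to universal constants.

The next theorem, proved in Appendix B, shows that (1) is sharp for each joint distribution separately.

**Theorem 3.2** *Fix $m,n$ and any $P$ with atomless marginals. Let $N_1,N_2:(0,1]\to\{1,2,\ldots\}$ be nonincreasing. There is a finite family of finite function classes $\mathcal F_{\ell,\theta}$, with $M=1$, such that*

$$H(\epsilon)\le4\ln N_1(\epsilon),\qquad\ln\mathcal N_\Gamma(\epsilon)\le4\ln N_2(\epsilon)\qquad(0<\epsilon\le1),$$

*and*

$$\mathbf EQ\ge c\int_0^1\left[\min\left\{1,\sqrt{\frac{\ln N_1(\epsilon)}n}\right\}+\Delta_1(N_2(\epsilon))\right]d\epsilon.$$

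These classes are loss classes when the whole example is regarded as the input and $L(u,y)=u$. The two theorems identify $\Delta_1(N)$ as the quantity that replaces $\sqrt{\ln N/(mn)}$ under dependence.

## 4 The Cost of the Shared Structure

We now make the selection cost explicit. In this section, $K=\lceil\ln(2N)\rceil$. Theorems 4.1 and 4.2 are proved in Appendix C.

### 4.1 A formula in terms of correlations

The relevant coefficient measures how well one problem's example predicts $K$ normalized features of the whole record.

**Definition 4.1** *With $|\cdot|$ denoting Euclidean length, let*

$$\kappa(K)=\sup_\phi\frac1m\sum_{\ell=1}^m\mathbf E\,\big|\mathbf E[\phi(\mathbf Z)\mid Z^\ell]\big|.$$

*The supremum is over $\phi:\mathcal Z^m\to\mathbb R^K$ with $\mathbf E\phi=0$ and $\mathbf E\phi\phi^T\preceq I$.*

**Theorem 4.1** *For every $P$ and $p\ge1$,*

$$\Delta_1(N)\ge c\frac{\kappa(K)}{\sqrt n}-C\frac Kn,\qquad\Delta_p(N)\le C\left[\frac{\kappa(K)+\sqrt p\,\kappa(1)}{\sqrt n}+\frac{K+p}n\right].$$

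As an example, suppose that a document has a hidden topic $T$ with $r$ possible values, and that

$$\operatorname{Var}\Big(\sum_\ell g_\ell(Z^\ell)\,\Big|\,T\Big)\le\lambda\sum_\ell\operatorname{Var}(g_\ell(Z^\ell)\mid T)$$

for all square-integrable $g_\ell$. When $r=1$, one may take $\lambda$ to be the largest eigenvalue of the matrix of pairwise maximal correlations. Pairwise independence corresponds to $r=\lambda=1$. We claim that

$$\kappa(K)\le\sqrt{r-1}+\sqrt{\lambda K/m}.\tag{2}$$

To see this, put $g_\ell=\mathbf E[\phi\mid Z^\ell]$, $G=\frac1m\sum_\ell g_\ell$ and $s=\frac1m\sum_\ell\mathbf E|g_\ell|^2=\mathbf E\langle\phi,G\rangle$. Centered functions of $T$ form a space of dimension at most $r-1$, so $\mathbf E|\mathbf E[\phi\mid T]|^2\le r-1$. We also have $\mathbf E|\phi|^2\le K$, $\mathbf E|\mathbf E[G\mid T]|^2\le s$ and $\mathbf E|G-\mathbf E[G\mid T]|^2\le\lambda s/m$. Splitting $G$ into these two parts gives $s\le\sqrt{(r-1)s}+\sqrt{K\lambda s/m}$. The average in Definition 4.1 is at most $\sqrt s$, which proves (2).

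### 4.2 Limited independence

Independence of higher order reduces the term $K/n$. We call the problems *$t$-wise independent* if any $t$ coordinates of a record are mutually independent.

**Theorem 4.2** *If the problems are $t$-wise independent for an even $t$ with $4\le t\le m$, then*

$$\Delta_p(N)\le C\left[\sqrt{\frac{K+p}{mn}}+\frac{K+p}{nt\ln(em/t)}\right].$$

*Conversely, for all $n$ and $2\le t\le m$, there is a $t$-wise independent distribution with atomless marginals for which*

$$\Delta_1(N)\ge c\min\left\{1,\ \sqrt{\frac K{mn}}+\frac1n\left\lfloor\frac{\ln N}{t\ln(2m+4n)}\right\rfloor\right\}.$$

After truncation at 1, the two bounds on $\Delta_1$ agree in order, including the logarithm, when $t\le\sqrt m$, $n\le m^{O(1)}$ and $\ln N\ge t\ln(2m+4n)$. The case $t=2$ shows that the term $K/n$ in Theorem 4.1 is needed, up to a logarithm.

Substituting the upper bounds in Theorem 3.1 gives a statement in the form of the original theorem.

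**Corollary 4.1** *Let $\tau=1$ if the problems are pairwise independent, and let $\tau=t\ln(em/t)$ if they are $t$-wise independent for an even $t$ with $4\le t\le m$. Put $K_\eta(\epsilon)=\ln(e\mathcal N_\Gamma(\epsilon)/\eta)$. With probability at least $1-\eta$,*

$$Q\le C\int_0^M\min\left\{1,\ \sqrt{\frac{H(\epsilon)+K_\eta(\epsilon)/m}n}+\frac{K_\eta(\epsilon)}{n\tau}\right\}d\epsilon.$$

Consider finite hypothesis spaces of size at most $e^d$, and $N$ structures. At fixed confidence, pairwise independence gives the full bound for independent problems once $n\ge K^2/(d+K/m)$. Under $t$-wise independence, this threshold is divided by $\tau^2$.

## 5 Discussions

The cost of fitting the individual predictors obeys the same bound under every form of dependence among the problems. The cost of choosing their common structure depends on the joint distribution, as summarized in Figure 1.

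| Relation among the problems | Upper bound on the order of $\Delta_1(N)$ |
|---|---|
| independent | $\sqrt{K/(mn)}$ |
| $t$-wise independent, even $t\ge4$ | $\sqrt{K/(mn)}+K/(nt\ln(em/t))$ |
| pairwise independent | $\sqrt{K/(mn)}+K/n$ |
| $r$ topics and variance factor $\lambda$ | $\sqrt{(r-1)/n}+\sqrt{\lambda K/(mn)}+K/n$ |
| arbitrary | $\sqrt{K/n}$ |

Figure 1: The cost of selecting among $N$ structures

For $K\le n$, the last row is attained whenever all problems share one atomless input, by Lemma B.1 applied to functions of that input. In that situation, Theorem 3.2 shows that the two entropies alone cannot guarantee a gain from adding problems. The gain does survive when the problems use different parts of a document that are weakly correlated given its topic.

Our results have three limitations. Different records must be independent. The lower bounds concern uniform deviation, and do not exclude better guarantees for other learning methods. Finally, we use the entropies of [3], so for particular classes with independent tasks, the Gaussian and localized bounds of [12, 18, 21, 22] can be smaller.

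## A Proof of Theorem 3.1

We decompose each loss function into layers that are small in the supremum norm. Each layer is then replaced by one learned from part of the sample. On the remaining records, only the choice of structure is free, and its cost is given by $\Delta_p$.

The first lemma is a covering estimate of the kind studied by Rudelson and Vershynin [15]. Its proof uses the disambiguation argument of Alon, Hanneke, Holzman and Moran [1].

**Lemma A.1** *Suppose that $\ln\mathcal N_2(\epsilon,\mathcal F,n)\le H$, where $\ln2\le H<\infty$. Given $s\le n$ points, one can partition $\mathcal F$ into at most $\exp(CH\ln^2(e+s/H))$ cells, each of diameter at most $8\epsilon$ in the supremum norm on those points.*

**Proof of Lemma A.1.** Rescale so that $\sqrt2\epsilon=1$. Any $j\le n$ points can each be repeated $\lfloor n/j\rfloor\ge n/(2j)$ times within an $n$-tuple. Hence $e^H$ unit balls cover $\mathcal F$ in the normalized $\ell_2$ distance on those points.

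Suppose that $j\le n$ points are shattered with margin 2. This means that there are levels $\tau_i$ such that each sign pattern $\sigma$ has a witness $f$ with $\sigma_i(f(z_i)-\tau_i)\ge2$ for all $i$. A pattern witnessed in a unit ball with center $g$ differs from the signs of $g(z_i)-\tau_i$ in at most $j/4$ places. By Hoeffding's inequality, there are at most $2^je^{-j/8}$ such patterns. Thus $j\le d:=\lceil8H\rceil$.

Now fix one ball of a cover on the given $s$ points, and subtract its center. Its functions satisfy $\sum_i|f(z_i)|\le s$. Put $b=\lceil s/d\rceil$ and

$$\Phi(s,d)=\sum_{j\le d}\binom sj\le(e+es/d)^d.$$

At most $d$ coordinates have $|f(z_i)|>b$. List their positions, their signs, and the integers $\lfloor|f(z_i)|\rfloor$. There are at most $\sum_{j\le d}2^j\binom sj^2\le2^d\Phi(s,d)^2$ possible lists.

Next let $\Omega=\{1,\ldots,s\}\times\{-b,\ldots,b\}$. A function labels $(i,\tau)$ by $+$ if $f(z_i)\ge\tau+2$, and by $-$ if $f(z_i)\le\tau-2$. Other elements are left unlabeled. A set shattered by these partial labelings cannot use the same $i$ twice, so it has at most $d$ elements.

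We extend the partial labelings to a small family of total labelings. For a class $\mathcal C$ of partial labelings, let $\operatorname{sh}(\mathcal C)$ count its shattered sets. Let $\mathcal C_\pm$ be the subclasses that label a given element by $\pm$. Then

$$\operatorname{sh}(\mathcal C_+)+\operatorname{sh}(\mathcal C_-)\le\operatorname{sh}(\mathcal C),$$

because a set shattered by both subclasses can be enlarged by that element. To extend a given labeling, scan $\Omega$ and guess at each element the sign with the larger count, breaking ties by $+$. If the labeling has the opposite sign, correct the guess and pass to the corresponding subclass. Otherwise keep the guess and the current class.

Each correction at least halves the count, which remains positive. There are therefore at most $u=\lceil d\log_2(e+e|\Omega|/d)\rceil$ corrections, and their positions determine the output. The number of outputs is at most $\Phi(|\Omega|,u)\le\exp(Cd\ln^2(e+s/d))$.

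Place two functions in one cell if they have the same ball, list and output. At a listed coordinate they differ by less than 1. At any other coordinate, a difference of 5 or more would give them opposite labels at some integer level. Thus the diameter is at most $5\le8\epsilon$. Multiplying the three counts finishes the proof. ■

Fix $z_0\in\mathcal Z$, and call $f-f(z_0)$ the *centered* version of $f$. For a pair $V=(z,z')$, write

$$|g|_V=\max\{|g(z)|,|g(z')|\},\qquad\partial g(V)=g(z')-g(z).$$

The next lemma uses the double-sample argument of [20].

**Lemma A.2** *Suppose that $\ln\mathcal N_2(r/32,\mathcal F,n)\le H$, where $H=0$ or $H\ge\ln2$. Let $t\ge0$ be an integer, put $s=\lceil(t+1)^216^tH\rceil$, and assume that $5s\le n$. From $s$ pairs $V_1,\ldots,V_s$, one can construct a map $\pi$ from the centered class to itself, with at most $\exp(C(t+1)^2H)$ values, with the following property. For every fixed $f$ in the centered class and every exchangeable sequence of pairs $V_1,\ldots,V_n$,*

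$$\mathbf{Pr}(|\pi f-f|_{V_n}>r)\le C16^{-t}.$$

**Proof of Lemma A.2.** If $H=0$, constant $n$-tuples show that the centered class has supremum diameter at most $r/8$. A constant map then suffices.

Otherwise $1\le s\le3(t+1)^216^tH$. Apply Lemma A.1 to $z_0$ and the points of any $2s$ pairs. On these pairs, the centered class splits into at most $e^\beta$ cells of diameter at most $r/2$, where $\beta=C(t+1)^2H$.

Choose greedily a maximal subset whose mutual distances on $V_1,\ldots,V_s$ exceed $r/2$. It has at most $e^\beta$ members. Let $\pi f$ be its first member within $r/2$ of $f$ on those pairs.

Condition on the unordered collection of the first $2s$ pairs, and fix a partition for it. For each cell, consider the set of pairs on which some member is farther than $r$ from $f$. On these pairs, every member of the cell is farther than $r/2$ from $f$. For the cell of $\pi f$, this set must therefore avoid the first $s$ positions. A fixed set of $x$ pairs does so with probability at most $2^{-x}$.

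Consequently, the number $X$ of indices $s<i\le2s$ with $|\pi f-f|_{V_i}>r$ satisfies $\mathbf{Pr}(X\ge x)\le e^\beta2^{-x}$. Hence $\mathbf EX\le\beta/\ln2+2$. By exchangeability, the required probability is $\mathbf EX/s\le C16^{-t}$. ■

The third lemma replaces a fixed function by a learned one. The quadratic penalty is the offset device of Liang, Rakhlin and Sridharan [10].

**Lemma A.3** *Let $V_1,\ldots,V_{2q}$ be exchangeable, and let $A_1,A_2$ denote averages over the two halves. Let $\mathcal U$ be a finite set of sequences $(v_0,\ldots,v_T)$ of functions bounded by 1, with at most $e^{\beta_t}$ possibilities for $v_t$. Take $\lambda_t\in[0,1]$, positive whenever $\beta_t>0$. If $\hat v$ maximizes $A_1\sum_t(v_t-\lambda_tv_t^2)$ over $\mathcal U$, then every fixed $v\in\mathcal U$ satisfies*

$$\mathbf EA_2\sum_tv_t\le\mathbf EA_2\sum_t\hat v_t+\sum_t\left[\lambda_t\mathbf Ev_t(V_1)^2+\frac{8\beta_t}{\lambda_tq}\right],$$

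*where $0/0=0$.*

**Proof of Lemma A.3.** Since $\mathbf EA_1v_t=\mathbf EA_2v_t$, the definition of $\hat v$ reduces the claim to

$$\mathbf E\max_w\,[A_1(w-\lambda_tw^2)-A_2w]\le\frac{8\beta_t}{\lambda_tq},$$

where $w$ ranges over the possible $t$-th components. This is immediate if $\beta_t=0$.

Otherwise put $\lambda=\lambda_t$, and swap $V_i$ with $V_{q+i}$ independently at random. If $w$ has the values $x,y$ on these two observations, their contribution is $x-\lambda x^2-y$ or $y-\lambda y^2-x$. Its mean is $-\lambda(x^2+y^2)/2$, and it differs from this mean by at most $2|x-y|$. Its moment generating function at $\alpha=\lambda/8$ is thus at most

$$\exp\big((-\alpha\lambda/2+4\alpha^2)(x^2+y^2)\big)=1.$$

Multiply over $i$, sum over $w$, and apply Jensen's inequality. ■

We now prove the theorem. Rescale so that $M=1$, and center all functions. This leaves $Q$ unchanged, makes $\|f\|_\infty\le1$, and at most doubles the radii in Definition 3.2. The symbols $H$ and $\mathcal N_\Gamma$ continue to refer to the uncentered classes.

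**Step 1: the scales.** For $k\ge1$ and $t\ge0$, put

$$H_k=H(2^{-k}/32),\qquad h_k=\min\{1,\sqrt{H_k/n}\},\qquad N_k=\mathcal N_\Gamma(2^{-k-3}),$$

$$s_{k,t}=\lceil(t+1)^216^tH_{k+t}\rceil,\qquad\sigma_k=\sum_{t\ge0}(t+1)^34^{-t}h_{k+t}.$$

Each $H_k$ is either zero or at least $\ln2$. Let $B=\sum_{k\ge1}2^{-k}(\sigma_k+\Delta_p(N_k))$. We have

$$\sum_k2^{-k}\sigma_k\le\sum_{t\ge0}(t+1)^32^{-t}\sum_{j\ge1}2^{-j}h_j.$$

By monotonicity, $B$ is at most a constant times the integral in (1). It remains to show that $\|Q\|_p\le CB$.

Fix a large integer $J$. Call $(k,t)$ *admissible* if $k,t\le J$, $N_k<\infty$ and $5s_{k,t}\le n$. Decreasing either index preserves admissibility. Let $k^*$ be the largest $k$ for which $(k,0)$ is admissible, or zero if there is none. For $1\le k\le k^*$, let $T_k$ be the largest admissible second index. Put $T_0=0$.

If $5s_{k,t}>n$, then $15(t+1)^216^tH_{k+t}>n$, and so $4^{-t}\le4(t+1)h_{k+t}$. We use this at $(k^*+1,0)$ and at $(k,T_k+1)$. Together with $\Delta_p(\infty)=2$, it gives

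$$2^{-k^*}\le2^{-J}+8B,\qquad16^{-T_k}\le16^{-J}+64\sigma_k.\tag{3}$$

For $k\le k^*$, choose a cover $\Gamma_k$ of size $N_k$ at radius $2^{-k-3}$. For $k\ge2$, assign to each member of $\Gamma_k$ a parent in $\Gamma_{k-1}$ that covers it.

**Step 2: randomization.** Fix $S$, a parameter $\theta$, and functions $f^\ell\in\mathcal F_{\ell,\theta}$. Let $\tilde{\mathbf Z}_1,\ldots,\tilde{\mathbf Z}_n$ be the records in a uniformly random order, and let $\mathbf Z'_1,\ldots,\mathbf Z'_n$ be a fresh sample from $P$. Write $\mathbf E_*$ for expectation over the order and the fresh sample. For each $\ell$, the pairs $V_i^\ell=(\tilde Z_i^\ell,Z_i'^\ell)$ are exchangeable under $\mathbf E_*$, and

$$(D_\ell-\hat D_\ell)f^\ell=\mathbf E_*\partial f^\ell(V_n^\ell).\tag{4}$$

If $n\ge3$, put $q=\lfloor n/3\rfloor$. Let $I_2$ be the last $q$ indices, $I_1$ the preceding $q$, and $I_0$ the rest. If $n\le2$, put $I_2=\{n\}$ and $I_0=I_1=\emptyset$. In both cases $|I_2|\ge n/5$, and $s_{k,t}\le|I_0|$ for admissible $(k,t)$.

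Choose $\theta_{k^*}\in\Gamma_{k^*}$ covering $\theta$, and let $\theta_k$ be its ancestors. If $k^*=0$, no choice is needed and the sums below are empty. In the next two steps we fix $\ell$ and omit it from the notation.

**Step 3: decomposition into layers.** Starting with $f_{k^*+1}=f$, choose $f_k\in\mathcal F_{\theta_k}$ with $\|f_k-f_{k+1}\|_\infty\le2^{-k-1}$. Then $\|f_k-f\|_\infty\le2^{-k}$.

For $t\le T_k$, let $a_{k,t}$ be the approximation of $f_k$ given by Lemma A.2 with $r=2^{-k-t}$. Call $z$ *$(k,t)$-good* if $|a_{k,t}(z)-f_k(z)|\le2^{-k-t}$. Both points of $V_n$ are $(k,t)$-good except with probability $C16^{-t}$.

We modify these approximations so that consecutive ones usually coincide. A related alignment of covers is used by Alon, Hanneke, Moran and Waknine [2]. Put $R_t=3\cdot2^{-k}(1-2^{-t})$ and $b_{k,0}=a_{k,0}$. For $1\le t\le T_k$, let $b_{k,t}(z)$ be the point of

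$$[a_{k,t}(z)-R_t,\ a_{k,t}(z)+R_t]$$

nearest to $b_{k,t-1}(z)$. For $t\ge T_k$, put $b_{k,t}=b_k:=b_{k,T_k}$. Also put $b_{0,t}=b_0=0$. The construction has two properties.

- If $z$ is both $(k,t-1)$-good and $(k,t)$-good, then $b_{k,t}(z)=b_{k,t-1}(z)$. Indeed, the center of the interval moves by at most $3\cdot2^{-k-t}=R_t-R_{t-1}$.
- If $z$ is $(k,T_k)$-good, then $|b_k(z)-f(z)|\le5\cdot2^{-k}$. For $k=0$ this inequality holds everywhere.

Let $u_{k,t}$ be $(b_{k,t}-b_{k-1,t})/(15\cdot2^{-k})$ truncated to $[-1,1]$. Let $u_k$ be this function at $t=\max\{T_k,T_{k-1}\}$, and define the remainder

$$\rho=f-15\sum_{k=1}^{k^*}2^{-k}u_k.$$

Suppose that $k$ is the first level at which $z$ is not $(k,T_k)$-good. The earlier layers are not truncated at $z$, so their weighted sum is $b_{k-1}(z)$. It follows that $|\rho(z)|\le40\cdot2^{-k}$. If there is no such level, then $|\rho(z)|\le5\cdot2^{-k^*}$. By (3),

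$$\mathbf E_*|\partial\rho(V_n)|\le C2^{-k^*}+C\sum_{k\le k^*}2^{-k}16^{-T_k}\le C(B+2^{-J}).\tag{5}$$

**Step 4: learning the layers.** Fix $k\le k^*$. With $u_{k,-1}=0$, put

$$v_t=\tfrac14\partial(u_{k,t}-u_{k,t-1}),\qquad0\le t\le\max\{T_k,T_{k-1}\}.$$

Then $|v_t|\le1$ and $\sum_tv_t=\frac14\partial u_k$. The first property in Step 3 gives $\mathbf E_*v_t(V_n)^2\le C16^{-t}$.

For $\vartheta\in\Gamma_k$, let $\mathcal U(\vartheta)$ contain all sequences obtained by this construction when $f_k$ and $f_{k-1}$ range freely over the classes of $\vartheta$ and its parent. For $k=1$, only $f_1$ is involved. This set is determined by $\vartheta$ and the pairs in $I_0$, and our sequence belongs to $\mathcal U(\theta_k)$.

Put $H_t^*=H_{k+t}$ for $t\le T_k$, and $H_t^*=H_{k-1+t}$ for $T_k<t\le T_{k-1}$. The function $v_t$ is determined by at most $2(t+1)$ approximations. Each of them has at most $\exp(C(t+1)^2H_t^*)$ possible values. We may therefore take

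$$\beta_t=C(t+1)^3H_t^*,\qquad\lambda_t=4^t\sqrt{H_t^*/n}.$$

Admissibility gives $\lambda_t\le1$ and $\sqrt{H_t^*/n}\le h_{k+t}$.

Condition on the pairs in $I_0$, and apply Lemma A.3 with the halves $I_1,I_2$. For every $\vartheta$, the selected sequence sums to $\frac14\partial\hat u_{k,\vartheta}$ for a function $\hat u_{k,\vartheta}$ bounded by 1. This function depends only on $k$, $\vartheta$, the problem, and the pairs outside $I_2$. Averaging over $I_0$ gives

$$\mathbf E_*\partial u_k(V_n)\le\mathbf E_*\frac1{|I_2|}\sum_{i\in I_2}\partial\hat u_{k,\theta_k}(V_i)+C\sigma_k.\tag{6}$$

If $n\le2$, every admissible $s_{k,t}$ is zero. Each $\mathcal U(\vartheta)$ is then a singleton, and (6) holds without any selection.

**Step 5: averaging over the problems.** Restore the index $\ell$, and define

$$G_{k,\vartheta}(\mathbf z)=\frac1m\sum_\ell\hat u^\ell_{k,\vartheta}(z^\ell),\qquad W_k=\max_{\vartheta\in\Gamma_k}\left|PG_{k,\vartheta}-\frac1{|I_2|}\sum_{i\in I_2}G_{k,\vartheta}(\tilde{\mathbf Z}_i)\right|.$$

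Combine (4), (5) and (6), and integrate out the fresh records in $I_2$. This gives

$$\frac1m\sum_\ell(D_\ell-\hat D_\ell)f^\ell\le15\sum_{k\le k^*}2^{-k}\mathbf E_*W_k+C(B+2^{-J}).$$

The right side does not depend on $\theta$ or on the $f^\ell$, so it bounds the supremum of the left side.

Now let $S$ be random. The reordered records are independent with distribution $P$. Those in $I_2$ are therefore independent of the functions $G_{k,\vartheta}$, which belong to $\mathcal B$. Condition on these functions, and complete $I_2$ to a sample of size $n$ with new independent records. Adding independent centered summands cannot decrease the $p$-th moment of a norm. Hence

$$\|\mathbf E_*W_k\|_p\le\|W_k\|_p\le\frac n{|I_2|}\Delta_p(N_k)\le5\Delta_p(N_k).$$

The same argument applies to the negated classes. Thus $\|Q\|_p\le C(B+2^{-J})$, and letting $J\to\infty$ proves (1). The probability statement follows from Markov's inequality. ■

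## B Proof of Theorem 3.2

**Lemma B.1** *Let $\hat D$ be the empirical distribution of $n'$ independent points from an atomless distribution $D$. For every integer $d\ge1$, there is a symmetric set of $2^d$ functions bounded by 1 such that*

$$\mathbf E\max_g(D-\hat D)g\ge\tfrac12\min\{1,\sqrt{d/n'}\}.$$

**Proof of Lemma B.1.** Partition the space into $2d$ sets $A_j,B_j$ of equal probability, and take the functions $\sum_j\pm(1_{A_j}-1_{B_j})$. The expected maximum is $(d/n')\mathbf E|X|$, where $X$ is the difference between the sample counts of $A_1$ and $B_1$. With $\mu=n'/d$, we have $\mathbf EX^2=\mu$ and $\mathbf EX^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbf E|X|\ge\mu/\sqrt{1+3\mu}$, which proves the claim. ■

**Lemma B.2** *Let $\omega$ be bounded and nondecreasing, with $\omega(1)=0$. Suppose that for each $N\ge2$, some $N$ members of $\mathcal B$ satisfy $\mathbf E\max_j(P-P_n)G_j\ge\omega(N)$. Let $N(\epsilon)$ be a nonincreasing positive integer-valued function on $(0,1]$. Then there is a finite set of tuples $(f_1,\ldots,f_m)$, bounded by $1/4$, whose supremum-norm covering numbers are at most $N(\epsilon)^4$ and for which*

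$$\mathbf E\max\frac1m\sum_\ell(D_\ell-\hat D_\ell)f_\ell\ge c\int_0^1\omega(N(\epsilon))\,d\epsilon.$$

**Proof of Lemma B.2.** Group the indices $k\ge1$ with $N(2^{-k})\ge2$ according to $j=\lfloor\log_2\ln N(2^{-k})\rfloor$. For each nonempty group, let $k_j$ be its first index and $N_j^*$ its largest value of $N(2^{-k})$. The integral is at most $2\sum_j2^{-k_j}\omega(N_j^*)$. Retain finitely many groups that account for half of this sum.

For each retained $j$, take the $N_j^*$ tuples supplied by the hypothesis. Form all sums $\frac14\sum_j2^{-k_j}g^{(j)}$, with one tuple $g^{(j)}$ from each group. The maximum over these sums is the weighted sum of the separate maxima, which gives the lower bound.

Two sums are within $\epsilon$ if their choices agree whenever $2^{-k_j}\ge\epsilon$. If there is no such group, one ball suffices. Otherwise let $j$ be the last one. The logarithm of the covering number is at most

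$$\sum_{i\le j}2^{i+1}\le2^{j+2}\le4\ln N(2^{-k_j})\le4\ln N(\epsilon).\qquad■$$

We can now prove the theorem. For real numbers $X_j$,

$$\max_j|X_j|\le\max\{X_1,-X_1\}+\max_jX_j+\max_j(-X_j).$$

Since $\mathcal B$ is symmetric, Lemma B.2 applies with $\omega(N)=\Delta_1(N)/4$ for $N\ge2$. Apply it to $N_2$, and use each resulting tuple as a structure with singleton classes. This family has $H=0$. Its expected deviation is at least a constant times the integral of $\Delta_1(N_2(\epsilon))$ over $\{N_2\ge2\}$.

The integral over $\{N_2=1\}$ is at most $\Delta_1(1)$. A family consisting of a single tuple bounded by $1/2$ attains at least $\Delta_1(1)/4$.

Finally, apply Lemmas B.1 and B.2 to each marginal separately, with the function $N_1$. Use the resulting $m$ classes as a single structure. The predictors are chosen separately, so $\mathbf EQ\ge c\int_0^1\min\{1,\sqrt{\ln N_1(\epsilon)/n}\}\,d\epsilon$.

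All three families satisfy the entropy constraints. The one with the largest $\mathbf EQ$ proves the theorem. ■

## C Proofs of Theorems 4.1 and 4.2

We begin with a Gaussian comparison. Its proof uses Lindeberg's replacement method with a smooth maximum, as in Chatterjee [6].

**Lemma C.1** *Let $\xi_1,\ldots,\xi_n$ be independent copies of a centered vector $\xi\in[-2,2]^d$. Let $X$ be a centered Gaussian vector with the same covariance, and put $w=\mathbf E\max_jX_j$. Then*

$$\tfrac12\sqrt n\,w-16\ln d\le\mathbf E\max_j\sum_i\xi_{ij}\le2\sqrt n\,w+16\ln d.$$

**Proof of Lemma C.1.** Divide all vectors by 16, and let $F(x)=\ln\sum_je^{x_j}$. Fix $x$, and let $\mu$ denote averaging with weights $\mu_j$ proportional to $e^{x_j}$. Put $\bar y=y-\mu(y)$ and $\psi(y)=\ln\mu(e^{\bar y})$. Then $F(x+y)=F(x)+\mu(y)+\psi(y)$.

Let $s_j^2=\mathbf E\bar\xi_j^2\le1/16$ and $v=\sum_j\mu_js_j^2$. Since $|\bar\xi_j|\le1/4$, Taylor's formula gives $v/4\le\mathbf E\psi(\xi)\le v$. Moreover,

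$$\mathbf E\psi(X/2)\le\sum_j\mu_j(e^{s_j^2/8}-1)\le v/4.$$

In the other direction,

$$\psi(y)+\psi(-y)=\ln\sum_{i,j}\mu_i\mu_j\cosh(y_i-y_j)\ge\ln(1+\mu(\bar y^2)).$$

The variable $W=4\mu(\bar X^2)$ has $\mathbf EW=4v$ and $\mathbf EW^2\le48\sum_j\mu_js_j^4\le3v$. Since $\ln(1+W)\ge W-W^2/2$, symmetry gives $\mathbf E\psi(2X)\ge v$.

Thus $\mathbf EF(x+X/2)\le\mathbf EF(x+\xi)\le\mathbf EF(x+2X)$ for every $x$. Replace the summands one at a time, use $0\le F(x)-\max_jx_j\le\ln d$, and undo the scaling. ■

**Proof of Theorem 4.1.** Let $w(N)$ be the supremum of $\mathbf E\max_j|X_j|$ over centered Gaussian vectors having the covariance of some $G_1,\ldots,G_N\in\mathcal B$. Lemma C.1 gives

$$\frac{w(N)}{2\sqrt n}-\frac{16K}n\le\Delta_1(N)\le\frac{2w(N)}{\sqrt n}+\frac{16K}n.\tag{7}$$

We show that $c\kappa(K)\le w(N)\le4\kappa(K)$.

*Upper bound.* List the functions $\pm G_j$ as $G_1,\ldots,G_{2N}$. Write $G_j-PG_j=\langle x_j,\mathbf e\rangle$, where $\mathbf e$ is a vector of centered orthonormal functions. Put $\mathbf e_\ell=\mathbf E[\mathbf e\mid Z^\ell]$. For every vector $v$,

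$$\langle x_j,v\rangle=\mathbf E[G_j\langle v,\mathbf e\rangle]\le\frac1m\sum_\ell\mathbf E|\langle v,\mathbf e_\ell\rangle|.$$

Let $\gamma$ be a standard Gaussian vector, and let $J$ maximize $\langle x_j,\gamma\rangle$. Put $\zeta=\mathbf E[\gamma\mid J]$ and $\Sigma=\mathbf E\zeta\zeta^T\preceq I$. Jensen's inequality for exponential moments gives $|\mathbf E[\gamma\mid J=j]|^2\le2\ln(1/\mathbf{Pr}(J=j))$, so $\operatorname{tr}\Sigma\le2K$. By the preceding display and the Cauchy–Schwarz inequality,

$$\mathbf E\max_j\langle x_j,\gamma\rangle=\mathbf E\langle x_J,\zeta\rangle\le\frac1m\sum_\ell\mathbf E|\Sigma^{1/2}\mathbf e_\ell|.$$

Let $A=K^{-1/2}\Xi\Sigma^{1/2}$, where $\Xi$ is an independent standard Gaussian matrix with $K$ rows. Then $\mathbf E|Ax|\ge\sqrt{2/\pi}\,|\Sigma^{1/2}x|$ for every $x$. For fixed $A\ne0$, the function $A\mathbf e/\|A\|_{\rm op}$ is allowed in Definition 4.1. The last display is therefore at most $\sqrt{\pi/2}\,\kappa(K)\,\mathbf E\|A\|_{\rm op}$.

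The Chevet–Gordon inequality [7, Proposition 10.1] states that $\mathbf E\|\Xi U\|_{\rm op}\le\sqrt K\|U\|_{\rm op}+\|U\|_{\rm F}$ for a fixed matrix $U$. It gives $\mathbf E\|A\|_{\rm op}\le1+\sqrt2$, and hence $w(N)\le4\kappa(K)$.

*Lower bound.* The function $\kappa$ is nondecreasing, and it is subadditive by splitting the coordinates of $\phi$. Also,

$$\kappa(1)=\sup_\phi\sup_{G\in\mathcal B}\mathbf E[G\phi]=\sup_{G\in\mathcal B}\sqrt{\operatorname{Var}G}.$$

If $N\le4$, then $K\le3$ and $w(N)\ge\sqrt{2/\pi}\,\kappa(1)\ge c\kappa(K)$.

Otherwise let $d=\lfloor\log_5N\rfloor$, and take $\phi$ as in the definition of $\kappa(d)$. The set $Y=\{\mathbf E[G\phi]:G\in\mathcal B\}\subset\mathbb R^d$ is bounded, convex and symmetric, and

$$\sup_{y\in Y}\langle v,y\rangle=\frac1m\sum_\ell\mathbf E|\langle v,\mathbf E[\phi\mid Z^\ell]\rangle|.$$

By the volume argument, $Y$ is covered by at most $5^d$ translates of $\frac12\overline Y$ with centers in $Y$. For every $v$, the maximum over these centers is at least half the displayed supremum.

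The Sudakov–Fernique inequality states that increasing the variances of all increments of a centered Gaussian process cannot decrease its expected maximum. Since $|\mathbf E[(G-G')\phi]|^2\le\operatorname{Var}(G-G')$, we may apply it with $v$ standard Gaussian. We obtain $w(N)\ge\frac12\sqrt{2/\pi}\,\kappa(d)\ge c\kappa(K)$, because $K\le Cd$.

*Higher moments.* Let $W$ be the maximum absolute value of finitely many sums over $n$ independent, identically distributed observations. Suppose that the summands are centered, are bounded by $b$, and have variance at most $\sigma^2$. Integrating Bousquet's form of Talagrand's inequality [5, Theorem 12.5] gives $\|W\|_p\le C(\mathbf EW+\sigma\sqrt{np}+bp)$. Take $b=2$ and $\sigma=\kappa(1)$, and use (7). ■

**Proof of Theorem 4.2.** The upper bound compares moments with the independent case, as in [16]. Fix $G\in\mathcal B$ and put $X=G-PG$. Let $\tilde X$ be the corresponding variable under $D_1\times\cdots\times D_m$. The two variables have the same first $t$ moments, and Hoeffding's bounds give

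$$\mathbf Ee^{s\tilde X}\le e^{s^2/(2m)},\qquad\mathbf E\tilde X^t\le2(t/2)!\,(2/m)^{t/2}.$$

Since $t$ is even, the remainder of the Taylor polynomial of $e^u$ of degree $t-1$ lies between 0 and $e^{|u|}u^t/t!$. Using $|X|\le2$, we obtain

$$\mathbf Ee^{sX}\le e^{s^2/(2m)}+2e^{2|s|}y^{t/2},\qquad y=\frac{4s^2}{mt}.$$

Put $x=em/t$ and $s_0=(t/16)\ln x$. For $|s|\le s_0$, we have $y\le e\ln^2x/(64x)\le x^{-1/2}$. Since $t\ge4$, it follows that $e^{2|s|}y^{t/2-1}\le x^{t/8}x^{-t/8}=1$. Therefore $\mathbf Ee^{sX}\le e^{s^2/(2m)}+2y\le e^{3s^2/m}$ on this range. Chernoff's bound now gives, for $u>0$,

$$\mathbf{Pr}\left(|(P-P_n)G|>C\sqrt{\frac u{mn}}+\frac{Cu}{ns_0}\right)\le2e^{-u}.$$

A union bound over $N$ functions, followed by integration, proves the first assertion.

For the converse, we use the polynomial construction of [9]. Choose a prime $q\in[m+2n,2m+4n]$, and let $\varphi$ be a uniformly random polynomial of degree less than $t$ over $\mathbb F_q$. Put $Z^\ell=(\varphi(\ell),U_\ell)$, where the $U_\ell$ are independent uniform variables on $[0,1]$, independent of $\varphi$. These examples are $t$-wise independent and have atomless marginals. Lemma B.1, applied to the $mn$ uniform variables with $d=\max\{1,\lfloor\log_2N\rfloor\}$, gives $\Delta_1(N)\ge c\min\{1,\sqrt{K/(mn)}\}$.

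Next let $j=\min\{n,\lfloor\ln N/(t\ln q)\rfloor\}$. For each list of $j$ polynomials, let $g_\ell$ indicate that the first coordinate equals the value at $\ell$ of a listed polynomial. This defines at most $q^{tj}\le N$ members of $\mathcal B$, each with $PG\le j/q\le j/(2n)$. The list formed from the first $j$ observed records has $P_nG\ge j/n$. Hence $\Delta_1(N)\ge j/(2n)$. The two lower bounds together prove the theorem. ■
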